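# ISHIKAWA ITERATIONS WITH MEMORY AND UNBOUNDED DELAYS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study viscosity iterations for a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem in a Hilbert space. Each step may use any convex combination of all earlier iterates and of their images. The viscosity weights tend to zero and the resolvent parameters are bounded away from zero. We prove that such a scheme converges strongly to the selected solution of every problem if and only if it does so for the rotations of the plane. For compact mappings, and hence in finite dimension, nothing more is assumed. For general mappings we assume a size condition on the weights. It holds, for instance, if they are comparable to a nonincreasing sequence and the total coefficient of the images stays away from zero.

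We apply this to the Ishikawa scheme with constant averaging and outdated evaluations. Let $0<\sigma\le1$ and $0\le\delta<1$. Nonincreasing weights of order $n^{-\sigma}$ tolerate all delays $O(n^\delta)$ exactly when $\sigma+\delta\le1$. Arbitrary weights of that order tolerate all nondecreasing delays of order $n^\delta$ exactly when $2\delta<\sigma\le1-\delta$.

**Key Words and Phrases:** equilibrium problem, nonexpansive mapping, viscosity approximation, mean value iteration, unbounded delays.

**2020 Mathematics Subject Classification:** 47H09, 47H25, 47J25, 47J26.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive. The mapping $f:H\to H$ is a contraction with constant $\tau\in[0,1[$. The operator $A$ is bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ satisfies $\gamma\tau<\bar\gamma$. For a monotone bifunction $G:H\times H\to\mathbb R$ put
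$$EP(G)=\{x: G(x,y)\ge0\ \ \forall y\in H\},\qquad F=Fix(T)\cap EP(G).$$
Assuming $F\ne\emptyset$, one wants to compute the point $z\in F$ such that
$$\langle(A-\gamma f)z,p-z\rangle\ge0\qquad\forall p\in F.\tag{1.1}$$

Halpern [13] considered $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. He showed by scalar examples that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are necessary for convergence to a fixed point. Wittmann [24] proved that they suffice if also $\sum|\alpha_{n+1}-\alpha_n|<\infty$. This last condition is superfluous when $T$ is averaged with the identity [6, 21]. Reich's problem of finding the exact conditions is discussed in [22].

Moudafi [18] introduced the contraction $f$, and Marino and Xu [17] combined it with $A$. Takahashi and Takahashi [23] and Plubtieng and Punpaeng [19] added the resolvents $S_{r_n}$ of $G$, for sequences $(\alpha_n)$ and $(r_n)$ of bounded variation. Cianciaruso, Marino and Muglia [7] weakened these hypotheses by passing to the Ishikawa-type scheme
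$$u_n=S_{r_n}x_n,\quad y_n=\beta_nx_n+(1-\beta_n)Tu_n,\quad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n.\tag{1.2}$$
More recently, Sulaver [20] treated vanishing $r_n$ for strongly quasi-nonexpansive mappings, with no condition on the variation of $(r_n)$.

Each of these works fixes a scheme and looks for conditions on its coefficients. Some schemes have been reduced to others [1, 5]. Schemes with memory go back to Mann [16], and their weak convergence is studied in [9]. We ask which schemes converge at all among those of the form
$$\begin{cases}x_0\in H,\qquad u_n=S_{r_n}x_n,\\[2pt] y_n=\displaystyle\sum_{k=0}^n\big(a_{nk}x_k+b_{nk}Tu_k\big),\\[2pt] x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n.\end{cases}\tag{1.3}$$
We always assume that $\inf r_n>0$ and
$$a_{nk},b_{nk}\ge0,\qquad\sum_{k=0}^n(a_{nk}+b_{nk})=1,\qquad 0\le\alpha_n<1,\qquad\alpha_n\to0.$$
This form includes (1.2), mean value schemes, multi-step schemes and schemes with delays.

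Take $H=\mathbb C$, $Tx=\zeta x$, $G=0$, $A=I$, $\gamma f\equiv1$ and $x_0=0$. Then (1.3) becomes
$$\xi_0(\zeta)=0,\qquad\xi_{n+1}(\zeta)=\alpha_n+(1-\alpha_n)\sum_{k=0}^n(a_{nk}+\zeta b_{nk})\xi_k(\zeta).\tag{1.4}$$
Thus convergence to $z$ requires

**(S1)** $\xi_n(1)\to1$;

**(S2)** $\xi_n(\zeta)\to0$ whenever $|\zeta|=1$ and $\zeta\ne1$.

Theorem 3.4 says that these scalar conditions are also sufficient for the nonlinear problem, provided that $T$ is compact or that the size condition (W) of Section 3 holds. No bound is placed on the memory or on the variation of $(r_n)$.

In Section 4 we let (1.2) use an outdated value $Tu_{n-d_n}$, as happens when the equilibrium subproblems are solved in parallel with the main iteration. Unbounded delays are classical for contractions [3]. For nonexpansive mappings, in block-coordinate models, Hannah and Yin [14] adapt the step to the delay. Wu et al. [25] show, for averaged mappings, that the best expected residual tends to zero. We obtain strong convergence of the whole sequence and, for constant $\beta_n\in\,]0,1[$, the exact exponents stated in the abstract.

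The proof uses several classical ideas. Nonexpansive dynamics is isometric on compact limit sets [10, 12]. Lemma 2.7 is in the spirit of Baillon's ergodic theorem [2]. The correction terms are a form of the perturbed Lyapunov function method [15]. The step which makes arbitrary memory tractable is Lemma 3.2, where the solution of (1.4) itself supplies the correction.

## 2. Preliminary results

We impose the usual conditions on $G$:

(E1) $G(x,x)=0$;

(E2) $G(x,y)+G(y,x)\le0$;

(E3) $\limsup_{t\downarrow0}G(tv+(1-t)x,y)\le G(x,y)$;

(E4) $G(x,\cdot)$ is convex and lower semicontinuous.

Data $(H,G,T,A,f,\gamma,x_0,(r_n))$ satisfying these and the assumptions of Section 1 are called *admissible*.

**Lemma 2.1.** [4, 8], [7, Lemma 2.6] *For $r>0$ and $x\in H$ there is exactly one $u=S_rx$ with $G(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y$. The mapping $S_r$ is firmly nonexpansive, $Fix(S_r)=EP(G)$, and*
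$$\|S_rx-S_sx\|\le|1-s/r|\,\|x-S_rx\|.$$

Put $r_*=\inf r_n$ and $U=TS_{r_*}$. For $p\in F$ and $r\ge r_*$, Lemma 2.1 gives
$$\Delta_p(x,r):=\|x-p\|^2-\|TS_rx-p\|^2\ \ge\ \|x-S_rx\|^2\ \ge\ \|TS_rx-Ux\|^2.\tag{2.1}$$
In particular $Fix(TS_r)=F$.

**Lemma 2.2.** [17] *Problem (1.1) has a unique solution, and $\|I-tA\|\le1-t\bar\gamma$ for $0\le t\le\|A\|^{-1}$.*

**Lemma 2.3.** (i) [12] *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

(ii) [11] *Let $V$ be unitary on a complex Hilbert space. For $|\zeta|=1$, the means $N^{-1}\sum_{j<N}\bar\zeta^{\,j}V^j$ converge strongly to the orthogonal projection $P_\zeta$ onto $\ker(V-\zeta)$. The vectors with relatively compact orbit form the closed span of the eigenvectors.*

We next introduce notation for real sequences. Put
$$p_{nk}=a_{nk}+b_{nk},\qquad\Pi_nv=\sum_{k\le n}p_{nk}v_k,\qquad\partial_nv=\Pi_nv-v_{n+1}.$$
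Let $[g_n]\in[0,\infty]$ be the infimum of the numbers $\varepsilon>0$ for which there is a real sequence $v$ with
$$\limsup|v_n|\le\varepsilon,\qquad g_n\le\varepsilon\alpha_n+\partial_nv\quad\text{for all large }n.$$
We call $(g_n)$ *controlled* if $[g_n]<\infty$, and *negligible* if $[g_n]=0$. The functional $[\,\cdot\,]$ is monotone, subadditive and positively homogeneous. Also $[\alpha_n]\le1$ and $[\partial_nv]\le\limsup|v_n|$.

**Lemma 2.4.** *Let $g_n\ge0$ be controlled, let $h_n\ge0$ be negligible, and let $\varepsilon_n\to0$. Let $(\theta_n)$ have bounded variation, and fix $N$. The following sequences are negligible:*
$$\varepsilon_ng_n,\qquad\sqrt{g_nh_n},\qquad\sum_{k\le N}p_{nk},\qquad\Theta_n:=\sum_kp_{nk}|\theta_k-\theta_n|+|\theta_{n+1}-\theta_n|.$$

*Proof.* For every $\varepsilon>0$, the first is eventually at most $\varepsilon g_n$, and the second is at most $\varepsilon g_n+h_n/\varepsilon$. The third is eventually $\partial_nv$, where $v$ is the indicator of $\{0,\dots,N\}$. The last is at most $\partial_nv$, where $v_k=\sum_{j\ge k}|\theta_{j+1}-\theta_j|$. □

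The numbers $\chi_n=1-\xi_n(1)$ are positive and satisfy $\chi_{n+1}=(1-\alpha_n)\Pi_n\chi$. Condition (S1) says that $\chi_n\to0$. It therefore implies
$$p_{nk}\to0\quad\text{for each fixed }k.\tag{2.2}$$
The next result is a version with memory of a lemma of Xu [26].

**Lemma 2.5.** *Assume (S1). Let $c>0$, let $(e_n)$ be bounded and let $(h_n)$ be negligible. If*
$$e_{n+1}\le(1-c\alpha_n)\Pi_ne+c\alpha_n\Lambda+h_n$$
*for all large $n$, then $\limsup e_n\le\Lambda$.*

*Proof.* Given $\varepsilon>0$, choose $v$ for $(h_n)$ as in the definition. Put $e'=e+v$ and $\Lambda'=\Lambda+2\varepsilon+\varepsilon/c$. By (2.2), $|\Pi_nv|\le2\varepsilon$ for large $n$, and so
$$e'_{n+1}\le(1-c\alpha_n)\Pi_ne'+c\alpha_n\Lambda'.$$
Let $s=\min\{1,c/2\}$. By concavity, for large $n$,
$$\chi_{n+1}^s\ge(1-\alpha_n)^s\,\Pi_n(\chi^s)\ge(1-c\alpha_n)\Pi_n(\chi^s).$$
Induction gives $e'_n\le\Lambda'+C\chi_n^s$ for a suitable $C\ge0$. Hence $\limsup e_n\le\Lambda'+\varepsilon$, and $\varepsilon$ is arbitrary. □

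The remaining lemmas concern the mapping $U$. A translation preserves the form of (1.3), with $f$ replaced by $f(\cdot+z)-Az/\gamma$. In all proofs we may thus assume that
$$z=0,\qquad w:=\gamma f(0),\qquad\langle w,p\rangle\le0\quad\forall p\in F.$$
Fix a closed ball $B$ with centre $0$ and radius $\varrho>0$. Every $TS_r$ maps $B$ into itself. Let $M$ be the union of all compact sets $K\subset H$ with $U(K)=K$. We call $T$ *compact* if it maps bounded sets to relatively compact sets.

**Lemma 2.6.** *For every $\varepsilon>0$ there are finitely many bounded real-linear maps $\ell_i:H\to\mathbb C$, unimodular numbers $\zeta_i\ne1$, points $q_i\in F$ and a constant $C$ such that*
$$|\zeta_i\ell_i(TS_rx)-\ell_i(x)|\le C\Delta_{q_i}(x,r)\qquad(x\in H,\ r\ge r_*),\tag{2.3}$$
*and such that*
$$R(x):=\Big(\langle w,x\rangle-\sum_i\operatorname{Re}\ell_i(x)\Big)_+\le\varepsilon\qquad\forall x\in M\cap B.$$

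*Proof.* Apply Lemma 2.3(i) to sets of the form $K\cup K'\cup\{0\}$. It shows that $U$ preserves inner products on $M$. Since $U(M)=M$, the restriction $U|_M$ extends to an orthogonal operator $V$ on $X=\overline{\operatorname{span}}\,M$. By (2.1), $M\subset EP(G)$, so $TS_r=V$ on $M$ for every $r$. By Lemma 2.3(ii), the eigenvectors of $V$ span a dense subspace of the complexification of $X$. We extend $\langle\cdot,\cdot\rangle$ complex-bilinearly.

Let $p\in M$, $q=P_1p$, $x\in H$ and $x'=TS_rx$. By nonexpansiveness,
$$0\le\delta_j:=\|x-V^jp\|^2-\|x'-V^{j+1}p\|^2=\|x\|^2-\|x'\|^2+2\langle x',V^{j+1}p\rangle-2\langle x,V^jp\rangle.$$
The Cesàro limit of $(\delta_j)$ is $\|x-q\|^2-\|x'-q\|^2$. Taking $x=q$ shows that $q\in F$.

Let $\zeta\ne1$ be unimodular and put $\ell=\langle\cdot,P_\zeta p\rangle$. The Cesàro limit of $(\bar\zeta^{\,j}\delta_j)$ is $2(\zeta\ell(x')-\ell(x))$. Since $\delta_j\ge0$,
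$$2|\zeta\ell(x')-\ell(x)|\le\Delta_q(x,r).$$

Now let $w'=(I-P_1)P_Xw$, where $P_X$ projects onto $X$. Approximate $w'$ within $\varepsilon/\varrho$ by a finite sum $\sum c_iP_{\zeta_i}p_i$, with $p_i\in M$ and $\zeta_i\ne1$. Put $\ell_i=c_i\langle\cdot,P_{\zeta_i}p_i\rangle$ and $q_i=P_1p_i$. Then (2.3) holds. For $p\in M\cap B$ we have $P_1p\in F$, whence
$$\langle w,p\rangle=\langle w,P_1p\rangle+\langle w',p\rangle\le\sum_i\operatorname{Re}\ell_i(p)+\varepsilon.\qquad\square$$

**Lemma 2.7.** *Let $\varepsilon$ and $R$ be as in Lemma 2.6.*

(i) *There is $N$ such that $N^{-1}\sum_{j=1}^NR(U^jx)\le2\varepsilon$ for all $x\in B$.*

(ii) *If $T$ is compact, there is $N\ge1$ such that $R(U^Nx)\le2\varepsilon$ for all $x\in B$.*

*Proof.* (i) Suppose that for each $N$ the inequality fails at some $x^N\in B$. Let $B_0$ be the intersection of $B$ with the closed span of all points $U^jx^N$. It is separable in norm, and it is compact and metrizable in the weak topology. Its norm and weak Borel sets coincide.

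Let $\nu_N$ be the empirical probability measure of the pairs $(U^jx^N,U^{j+1}x^N)$, $1\le j\le N$. Give $B_0\times B_0$ the weak topology. A subsequence of $(\nu_N)$ converges to a probability measure $\nu$, whose two marginals are the same measure $\mu$. Since $R$ is weakly continuous, $\int R\,d\mu\ge2\varepsilon$.

Along an orbit in $B$, the squared norm drops by more than $\eta>0$ at most $\varrho^2/\eta$ times. Hence each $(q,q')\in\operatorname{supp}\nu$ is a weak limit of pairs $(v_i,Uv_i)$ with $\|v_i\|^2-\|Uv_i\|^2\to0$. Expand $\|Uv_i-Uq\|^2\le\|v_i-q\|^2$ and pass to the limit. This gives
$$\|Uq-q'\|^2\le\|q'\|^2-\|q\|^2.$$
The right side has $\nu$-integral zero. Thus $q'=Uq$ almost everywhere, and $\mu$ is $U$-invariant.

Let $q$ lie in the norm support of $\mu$. By invariance and nonexpansiveness, the ball of radius $\eta$ about $U^jq$ has at least the positive measure of the ball of radius $\eta$ about $q$. There cannot be infinitely many disjoint such balls, so the orbit of $q$ is totally bounded. Its set $\omega(q)$ of norm cluster points is therefore compact, and $U\omega(q)=\omega(q)$.

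By Poincaré's recurrence theorem, $q\in\omega(q)\subset M$ for almost every $q$. This gives $\int R\,d\mu\le\varepsilon$, a contradiction.

(ii) The sets $K_j=\overline{U^jB}$, $j\ge1$, are compact and decreasing, and $UK_j=K_{j+1}$. Their intersection $K$ satisfies $UK=K$, so $K\subset M\cap B$. The open set $\{R<2\varepsilon\}$ contains $K$, and hence some $K_N$. □

Call $\psi:B\to[0,\infty[$ *regular* if it is Lipschitz and $\psi+C\|\cdot\|^2$ is convex for some $C\ge0$. If $\psi_0\ge0$ is Lipschitz and $C$ is large, the sup-convolution
$$\psi(x)=\sup_{y\in B}\big(\psi_0(y)-C\|x-y\|^2\big)$$
is regular and satisfies $\psi_0\le\psi\le\psi_0+\varepsilon$.

**Lemma 2.8.** *Let $\varepsilon$ and $R$ be as in Lemma 2.6, and write $x'=TS_rx$.*

(i) *There are a regular $\psi$ and a constant $C$ such that, for all $x\in B$ and $r\ge r_*$,*
$$R(x')\le4\varepsilon+C\Delta_0(x,r)+\psi(x)-\psi(x').$$

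(ii) *If $T$ is compact, there are a regular $\Phi$ and a constant $C$ such that, for the same $x$ and $r$,*
$$R(x)\le6\varepsilon+\Phi(x),\qquad\Phi(x')\le\tfrac12\Phi(x)+C\Delta_0(x,r).$$

*Proof.* By (2.1), an $L$-Lipschitz function $\varphi$ satisfies
$$\varphi(x')\le\varphi(Ux)+\varepsilon+\frac{L^2}{4\varepsilon}\Delta_0(x,r).\tag{2.4}$$

(i) With $N$ from Lemma 2.7(i), let $\psi_0(x)=\sum_{j=1}^N(1-j/N)R(U^jx)$. Then
$$\psi_0(x)-\psi_0(Ux)=R(Ux)-\frac1N\sum_{j=1}^NR(U^jx)\ge R(Ux)-2\varepsilon.$$
Choose a regular $\psi$ between $\psi_0$ and $\psi_0+\varepsilon$, and apply (2.4) to $R+\psi$.

(ii) With $N$ from Lemma 2.7(ii), let $\Phi_0(x)=\sum_{j=0}^{N-1}2^j(R(U^jx)-2\varepsilon)_+$. Then $\Phi_0(Ux)\le\frac12\Phi_0(x)$. Choose a regular $\Phi_1$ between $\Phi_0$ and $\Phi_0+\varepsilon$. By (2.4),
$$\Phi_1(x')\le\tfrac12\Phi_1(x)+2\varepsilon+C\Delta_0(x,r).$$
The function $\Phi=(\Phi_1-4\varepsilon)_+$ has the required properties. □

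## 3. Main result

For the scheme (1.3) put
$$b_n=\sum_kb_{nk},\qquad\kappa_n=\sum_k\min\{a_{nk},b_{nk}\}.$$
When $T$ is not compact we use the following hypothesis.

**(W)** There are nonnegative null sequences $(\theta_n)$ and $(\varepsilon_n)$ such that $\sum|\theta_{n+1}-\theta_n|<\infty$, the sequence $(b_n\theta_n)$ is controlled, and
$$\alpha_n\le b_n\theta_n+\varepsilon_n\kappa_n\qquad\text{for all large }n.$$

Write $s_n\asymp t_n$ if each of the two sequences is eventually bounded by a multiple of the other. Then (W) holds if $\inf b_n>0$ and $\alpha_n\asymp\theta_n$ for a nonincreasing null sequence $(\theta_n)$. The weights themselves may oscillate at every step. Condition (W) also holds if $\alpha_n=o(\kappa_n)$, which is the situation of [7].

We first record some properties of the iterates.

**Lemma 3.1.** *For admissible data, $(x_n)$ is bounded and $\|x_{n+1}-y_n\|=O(\alpha_n)$. For every $p\in F$, the nonnegative sequences*
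$$Q_n=\sum_k\big(a_{nk}\|x_k-y_n\|^2+b_{nk}\|Tu_k-y_n\|^2\big),\qquad D_n(p)=\sum_kb_{nk}\Delta_p(x_k,r_k)$$
*are controlled.*

*Proof.* By Lemma 2.2, for large $n$,
$$\|x_{n+1}\|\le\big(1-(\bar\gamma-\gamma\tau)\alpha_n\big)\max_{k\le n}\|x_k\|+\alpha_n\|w\|.$$
Induction gives boundedness, and so $x_{n+1}-y_n=\alpha_n(\gamma f(x_n)-Ay_n)=O(\alpha_n)$. With $v_k=\|x_k-p\|^2$, the variance identity gives
$$Q_n+D_n(p)=\Pi_nv-\|y_n-p\|^2=\partial_nv+O(\alpha_n).\qquad\square$$

From now on $B$ contains all $x_n$, and hence all $Tu_n$ and $y_n$. For a function $\varphi$ on $B$ put
$$\mathsf E_n\varphi=\sum_k\big(a_{nk}\varphi(x_k)+b_{nk}\varphi(Tu_k)\big).$$
In $\Pi_n\varphi$ and $\partial_n\varphi$, the symbol $\varphi$ stands for the sequence $(\varphi(x_k))$. For regular $\varphi$, Jensen's inequality gives
$$\varphi(y_n)\le\mathsf E_n\varphi+CQ_n.\tag{3.1}$$

**Lemma 3.2.** *Assume (S1). Let $|\zeta|\le1$ and $\xi_n(\zeta)\to0$. Let $\ell:B\to\mathbb C$ be Lipschitz, and suppose that*
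$$g_n=|\ell(y_n)-\mathsf E_n\ell|+\sum_kb_{nk}|\zeta\ell(Tu_k)-\ell(x_k)|$$
*is controlled. Then $(\alpha_n\operatorname{Re}\ell(y_n))$ is negligible.*

*Proof.* Write $\xi_n=\xi_n(\zeta)$ and $\eta_n=\sum_k(a_{nk}+\zeta b_{nk})\xi_k$. By (2.2), $\eta_n\to0$, so $\xi_{n+1}=\eta_n+\alpha_n+o(\alpha_n)$. The scalar variance
$$Q'_n=\sum_k\big(a_{nk}|\xi_k-\eta_n|^2+b_{nk}|\zeta\xi_k-\eta_n|^2\big)$$
is negligible, because
$$Q'_n\le\Pi_n|\xi|^2-|\eta_n|^2=\partial_n|\xi|^2+o(\alpha_n).$$

Put $m_k=\xi_k\ell(x_k)$ and
$$Z_n=\sum_k\big(a_{nk}\xi_k\ell(x_k)+b_{nk}\zeta\xi_k\ell(Tu_k)\big).$$
Let $L$ be a Lipschitz constant of $\ell$. For every $N$ we have
$$\begin{aligned}|\Pi_nm-Z_n|&\le g_n\sup_{k>N}|\xi_k|+C\sum_{k\le N}p_{nk},\\ |Z_n-\eta_n\mathsf E_n\ell|&\le L\sqrt{Q_nQ'_n},\\ |\eta_n\mathsf E_n\ell-\eta_n\ell(y_n)|&\le|\eta_n|\,g_n,\\ |(\eta_n+\alpha_n)\ell(y_n)-m_{n+1}|&=o(\alpha_n).\end{aligned}$$
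The second line is the Cauchy–Schwarz inequality for a covariance. The fourth uses $\xi_{n+1}\to0$ and $x_{n+1}-y_n=O(\alpha_n)$.

By Lemmas 2.4 and 3.1, all four left sides are negligible; for the first one, let $N\to\infty$. Adding them shows that $|\alpha_n\ell(y_n)+\partial_nm|$ is negligible. Since $m_n\to0$, so is $-\operatorname{Re}\partial_nm$, and the claim follows. □

**Corollary 3.3.** *Assume (S1) and (S2). If $T$ is compact or (W) holds, then $(\alpha_n\langle w,y_n\rangle)$ is negligible.*

*Proof.* Fix $\varepsilon>0$ and take $\ell_i$ and $R$ from Lemma 2.6. By linearity, $\ell_i(y_n)=\mathsf E_n\ell_i$. By (2.3) and Lemma 3.1, Lemma 3.2 applies to each pair $(\ell_i,\zeta_i)$. Hence
$$[\alpha_n\langle w,y_n\rangle]\le[\alpha_nR(y_n)].$$
It suffices to bound the right side by a fixed multiple of $\varepsilon$. The constants $C$ below may depend on $\varepsilon$. Put $h_n=Q_n+D_n(0)+\alpha_n$, which is controlled.

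*Case 1: $T$ is compact.* The polynomials $\xi_n$ are bounded by $1$ on the unit disc. The mean value property, (S2) and dominated convergence give $\xi_n(0)\to0$.

Take $\Phi$ from Lemma 2.8(ii), and put $s_n=\sum_kb_{nk}\Phi(x_k)\ge0$. By (3.1), $t_n:=\mathsf E_n\Phi+CQ_n-\Phi(y_n)\ge0$. Lemma 2.8(ii) gives $\mathsf E_n\Phi\le\Pi_n\Phi-\frac12s_n+CD_n(0)$, and therefore
$$\tfrac12s_n+t_n\le\partial_n\Phi+Ch_n.$$
So $s_n$ and $t_n$ are controlled, and Lemma 3.2 applies with $\ell=\Phi$ and $\zeta=0$. Since $R\le6\varepsilon+\Phi$, we get $[\alpha_nR(y_n)]\le6\varepsilon$.

*Case 2: (W) holds.* Take $\psi$ from Lemma 2.8(i). As $R$ is Lipschitz, for $k\le n$ we have
$$R(y_n)\le5\varepsilon+C\big(\Delta_0(x_k,r_k)+\|Tu_k-y_n\|^2\big)+\psi(x_k)-\psi(Tu_k).\tag{3.2}$$
Multiply by $b_{nk}$ and sum. The terms in $\psi$ add up to $\Pi_n\psi-\mathsf E_n\psi$, so (3.1) gives
$$b_nR(y_n)\le5\varepsilon b_n+Ch_n+\partial_n\psi.$$
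The sequence $v_k=\theta_k\psi(x_k)$ tends to zero, and
$$\theta_n\partial_n\psi\le\partial_nv+\Theta_n\sup_B\psi.$$
Lemma 2.4 now yields $[\theta_nb_nR(y_n)]\le5\varepsilon[b_n\theta_n]$.

Since $\psi$ is Lipschitz, we also have
$$\psi(x_k)-\psi(Tu_k)\le\varepsilon+C\big(\|x_k-y_n\|^2+\|Tu_k-y_n\|^2\big).$$
Insert this in (3.2), multiply by $\min\{a_{nk},b_{nk}\}$ and sum. We obtain
$$\kappa_nR(y_n)\le6\varepsilon\kappa_n+Ch_n.$$
We may decrease $\varepsilon_n$, without affecting (W), so that $\varepsilon_n\kappa_n\le\alpha_n$. Then $[\varepsilon_n\kappa_nR(y_n)]\le6\varepsilon$. Since $R\ge0$, condition (W) gives
$$[\alpha_nR(y_n)]\le\big(5[b_n\theta_n]+6\big)\varepsilon.\qquad\square$$

**Theorem 3.4.** *Let $a_{nk},b_{nk}\ge0$ with $\sum_{k\le n}(a_{nk}+b_{nk})=1$, and let $\alpha_n\in[0,1[$ tend to zero. Consider the following statements.*

(a) *Conditions (S1) and (S2) hold.*

(b) *For all admissible data with $T$ compact, the sequences $(x_n)$ and $(u_n)$ of (1.3) converge strongly to the solution $z$ of (1.1).*

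(c) *The same conclusion holds for all admissible data.*

*Then (a) and (b) are equivalent. If (W) holds, all three are equivalent.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by (1.4).

Assume (a), and suppose that $T$ is compact or that (W) holds. Put $e_n=\|x_n\|^2$ and $\Lambda=\limsup e_n$. From $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ we get, for large $n$,
$$\begin{aligned}e_{n+1}&\le(1-\bar\gamma\alpha_n)^2\|y_n\|^2+2\alpha_n\gamma\tau\|x_n\|\|x_{n+1}\|+2\alpha_n\langle w,x_{n+1}\rangle\\&\le(1-2\bar\gamma\alpha_n)\Pi_ne+2\alpha_n\gamma\tau\Lambda+2\alpha_n\langle w,y_n\rangle+o(\alpha_n).\end{aligned}$$
Corollary 3.3 and Lemma 2.5 give $\Lambda\le(\gamma\tau/\bar\gamma)\Lambda$. Hence $\Lambda=0$. Finally $\|u_n\|\le\|x_n\|$. □

We call the scheme *universally convergent* when (c) holds. In two broad cases it is enough to test the identity mapping.

**Corollary 3.5.** *Suppose that one of the following holds:*

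(i) *$\alpha_n=b_n\theta_n$, where $0\le\theta_n\to0$ and $\sum|\theta_{n+1}-\theta_n|<\infty$;*

(ii) *$\alpha_n=o(\kappa_n)$.*

*Then (1.3) is universally convergent if and only if (S1) holds.*

*Proof.* In both cases (W) holds, so we only have to deduce (S2) from (S1). Fix a unimodular $\zeta\ne1$.

(i) Let $\omega_n=\xi_n-\theta_n/(1-\zeta)$. Then
$$\omega_{n+1}-(1-\alpha_n)\sum_k(a_{nk}+\zeta b_{nk})\omega_k=\alpha_n+\frac{(1-\alpha_n)\sum_k(a_{nk}+\zeta b_{nk})\theta_k-\theta_{n+1}}{1-\zeta}.$$
Replacing $\theta_k$ and $\theta_{n+1}$ by $\theta_n$ changes the right side by at most $\Theta_n/|1-\zeta|$. It then equals $\alpha_n^2-\alpha_n\theta_n/(1-\zeta)=o(\alpha_n)$. Lemmas 2.4 and 2.5, applied to $|\omega_n|$, give $\xi_n\to0$.

(ii) Let $c=2-|1+\zeta|>0$. For $a,b\ge0$ we have $|a+\zeta b|\le a+b-c\min\{a,b\}$. Fix $\varepsilon>0$ and put $e_n=\max\{|\xi_n|,\varepsilon\}$. For large $n$,
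$$|\xi_{n+1}|\le\alpha_n+(1-\alpha_n)(\Pi_ne-c\varepsilon\kappa_n)\le(1-\alpha_n)\Pi_ne.$$
Thus $e_{n+1}\le(1-\alpha_n)\Pi_ne+\alpha_n\varepsilon$, and Lemma 2.5 gives $\limsup|\xi_n|\le\varepsilon$. □

**Remark 3.6.** For (1.2), condition (S1) is $\sum\alpha_n=\infty$. Hence Corollary 3.5(ii) contains the theorem of [7], and Corollary 3.5(i) contains the explicit convergence theorems of [19, 23] for problems on the whole space. No hypothesis on $r_{n+1}-r_n$ is needed.

**Remark 3.7.** The proofs are unchanged if $f(x_n)$ is replaced by $f(x_{k_n})$, where $k_n\le n$ and $k_n\to\infty$. An $m$-step scheme can then be written as (1.3) by numbering its inner stages $jm,\dots,jm+m-1$. Each stage uses only points of its own cycle, and only the last has $\alpha_n\ne0$.

Suppose that at the last stages $b_n$ stays away from zero and $\alpha_n\asymp t_j$, with $(t_j)$ nonincreasing. Then (W) holds with $\theta_n=Ct_j$ on the $j$-th cycle. Indeed, $v_{jm+i}=-iCt_j$ gives $\theta_n\le\partial_nv+O(\alpha_n)$.

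We have not removed (W) for noncompact $T$. Negative coefficients, such as those of inertial methods, are not covered.

## 4. Unbounded delays

Fix $\beta\in\,]0,1[$, put $\lambda=1-\beta$, and let $d_n\in\{0,\dots,n\}$. We consider
$$\begin{cases}u_n=S_{r_n}x_n,\\ y_n=\beta x_n+\lambda Tu_{n-d_n},\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n.\end{cases}\tag{4.1}$$

**Theorem 4.1.** *Let $0<\sigma\le1$ and $0\le\delta<1$.*

(i) *If $n-d_n\to\infty$, then (4.1) is universally convergent for some nonincreasing null sequence $(\alpha_n)$.*

(ii) *It is universally convergent for all nonincreasing weights $\alpha_n\asymp n^{-\sigma}$ and all delays $d_n=O(n^\delta)$ if and only if $\sigma+\delta\le1$.*

(iii) *It is universally convergent for all weights $\alpha_n\asymp n^{-\sigma}$ and all nondecreasing delays $d_n\asymp n^\delta$ if and only if $2\delta<\sigma\le1-\delta$.*

*Proof.* For nonincreasing weights, Corollary 3.5(i) reduces the question to (S1). In (iii), condition (W) holds, so we must decide (S1) and (S2).

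*Step 1: when (S1) holds.* Let $0=n_0<n_1<\cdots$ be such that $n-d_n\ge n_{j-1}$ whenever $n+1\ge n_j$. Put
$$t_j=\min\{\alpha_n:\ n_j\le n+1<n_{j+1}\}\qquad(j\ge1).$$
Induction on $m$ gives $\chi_m\le\prod_{i=1}^j(1-t_i)$ for $m\ge n_j$. So (S1) holds if $\sum t_j=\infty$.

If $n-d_n\to\infty$, such indices $n_j$ exist. The choice $\alpha_n=1/(j+2)$ for $n_j\le n+1<n_{j+1}$ proves (i).

If $1+d_n\le C(n+1)^\delta$ with $C\ge1$, then
$$(n+1)^{1-\delta}-(n-d_n)^{1-\delta}\le(1+d_n)(n+1)^{-\delta}\le C.$$
We may thus take $n_j=\lceil(Cj)^{1/(1-\delta)}\rceil$. For $\alpha_n\asymp n^{-\sigma}$ this gives $t_j\asymp j^{-\sigma/(1-\delta)}$. Hence (S1) holds when $\sigma+\delta\le1$.

*Step 2: when (S1) fails.* Let $\sigma+\delta>1$, $d_n=\lfloor n^\delta\rfloor$ and $v_n=\sum_{k\ge n}(k+1)^{-\sigma-\delta}$. Then $v_n\to0$ and
$$\partial_nv\ge\lambda(d_n+1)(n+1)^{-\sigma-\delta}.$$
So any sequence $\alpha_n\asymp n^{-\sigma}$ is negligible. If (S1) held, Lemma 2.5 with $e_n=1$, $c=1$, $\Lambda=0$ and $h_n=\alpha_n$ would give $1\le0$. This completes (ii), and shows that $\sigma\le1-\delta$ is necessary in (iii).

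*Step 3: (S2) holds if $2\delta<\sigma\le1-\delta$.* Take weights and delays as in (iii), and note that $\delta<1/3$. Fix a unimodular $\zeta\ne1$ and put
$$q_n=\xi_n-\zeta\xi_{n-d_n},\qquad Y_n=|\xi_n|^2+\lambda\sum_{k=n-d_n}^{n-1}|\xi_k|^2.$$
The second expression is a Lyapunov–Krasovskii functional. Since $|\xi_k|\le1$ and
$$|\beta\xi_n+\lambda\zeta\xi_{n-d_n}|^2=\beta|\xi_n|^2+\lambda|\xi_{n-d_n}|^2-\beta\lambda|q_n|^2,$$
we have
$$Y_{n+1}\le Y_n-\beta\lambda|q_n|^2+3\alpha_n+d_{n+1}-d_n,\qquad|\xi_{n+1}-\xi_n|\le|q_n|+2\alpha_n.\tag{4.2}$$

Fix an integer $K\ge1$. For large $N$, let $d=d_N$ and let $I$ be the integer interval $[N-2Kd^3,N[$. Since $d^3=o(N)$, on $I$ we have
$$cd\le d_n\le d,\qquad\alpha_n\le\bar\alpha:=CN^{-\sigma},$$
with constants $c,C>0$. Moreover $\bar\alpha d^2\to0$. Summing (4.2) gives, for large $N$,
$$\beta\lambda\sum_{n\in I}|q_n|^2\le1+2d+6K\bar\alpha d^3\le4d.$$

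Split $I$ into $Kd^2$ intervals of length $2d$. By the pigeonhole principle and the Cauchy–Schwarz inequality, one of them, $J$, satisfies
$$\sum_{n\in J}|q_n|\le s:=\sqrt{8/(\beta\lambda K)}.$$
By (4.2), the oscillation of $(\xi_n)$ on $J$ is at most $s+4d\bar\alpha$. The last index $m$ of $J$ has $m-d_m\in J$, and
$$|1-\zeta||\xi_m|\le|q_m|+|\xi_m-\xi_{m-d_m}|.$$
Consequently
$$\max_{n\in J}|\xi_n|\le\mu:=\Big(1+\frac2{|1-\zeta|}\Big)(s+4d\bar\alpha).$$

For $m\le n<N$ we have $|\xi_{n+1}|\le\bar\alpha+\beta|\xi_n|+\lambda|\xi_{n-d_n}|$ and $n-d_n\ge\min J$. Induction gives
$$|\xi_n|\le\mu+\frac{\bar\alpha}{\lambda cd}(n-\min J)\qquad(\min J\le n\le N).$$
Hence $|\xi_N|\le\mu+2K\bar\alpha d^2/(\lambda c)$. Let $N\to\infty$ and then $K\to\infty$ to obtain (S2).

*Step 4: (S2) can fail if $\sigma\le2\delta$ and $\sigma+\delta\le1$.* Put $\alpha_0=d_0=0$. On each block $m\le n<2m$, with $m=2^j$, define
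$$d_n=d=\lfloor m^\delta\rfloor,\qquad\omega=\frac{\lambda\pi}{1+\lambda d},\qquad t=\frac{m^{-\sigma}}4,\qquad\alpha_n=t(2+\cos\omega n).$$
These weights and delays are of the kind considered in (iii). Our assumptions give $\omega^2=O(t)$ and $d=O(tm)$.

For a fixed block, let $g_n=e^{i\omega n}$ for all integers $n$. Since $\pi-\omega d=\omega/\lambda$,
$$\beta g_n-\lambda g_{n-d}=g_n\big(\beta+\lambda e^{i\omega/\lambda}\big)=g_{n+1}+O(t).$$
Suppose that $\xi_n=\xi_n(-1)\to0$. Uniformly on the block, as $m\to\infty$,
$$\xi_{n+1}=\beta\xi_n-\lambda\xi_{n-d}+\alpha_n+o(t).$$

Fix $\varepsilon>0$ and put
$$e_n=|\xi_n-\varepsilon g_n|^2,\qquad h_n=\beta(\xi_n-\varepsilon g_n)-\lambda(\xi_{n-d}-\varepsilon g_{n-d}).$$
Then $|h_n|^2\le\beta e_n+\lambda e_{n-d}$ and $h_n=-\varepsilon g_n+o(1)$. Also
$$\xi_{n+1}-\varepsilon g_{n+1}=h_n+\alpha_n+\varepsilon\,O(t)+o(t).$$
Squaring, we obtain
$$e_{n+1}-\beta e_n-\lambda e_{n-d}\le-2\varepsilon\alpha_n\cos\omega n+C\varepsilon^2t+o(t),$$
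with $C$ independent of $\varepsilon$.

Sum over the block. The left side telescopes to $O(d)$ boundary terms in $e_k-\varepsilon^2=o(1)$, so it is $o(d)=o(tm)$. The sums of $\cos\omega n$ and $\cos2\omega n$ are $O(1/\omega)=o(m)$. Hence $\sum\alpha_n\cos\omega n=tm/2+o(tm)$.

Dividing by $tm$ and passing to the limit gives $0\le-\varepsilon+C\varepsilon^2$. This is false for small $\varepsilon$. □

**Remark 4.2.** In [7], averaging removes every regularity requirement on $(\alpha_n)$. Theorem 4.1 shows how far this survives under delays. For nondecreasing delays of order $n^\delta$, a power-law size condition on the weights can by itself guarantee convergence exactly when $\delta<1/3$. With nonincreasing weights, every exponent $\delta<1$ can be accommodated, and the delays need not be monotone.
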